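\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}
\numberwithin{equation}{section}

\begin{document}

\title{A Square-Root Law for Trapping in Distributed Stochastic Approximation with Polling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much the trapping bound of Dolhare and Borkar \cite{DB} can improve with the number $M$ of agents. The probability of leaving an attractor after time $n_0$ behaves like $e^{-I/a(n_0)}$, where $a(n_0)$ is the stepsize. With independent noise and a fixed doubly stochastic matrix, $I$ has order $M$. We show that this gain is lost in the variant left open in \cite{DB}, where each agent averages with one randomly polled neighbour. Over all polling matrices with mixing time at most $\tau$ and degree at most $\Delta$, the best exponent has order
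$$\min\{\tau,\sqrt{\tau\log M}\}\,\log\Delta .$$
A lower bound on the escape probability, valid for every network, is matched up to constants in the exponent by an explicit construction, for $\tau$ up to a power of $M$. A linear speedup requires mixing time $M^{2-o(1)}$.
\end{abstract}

\section{Introduction}

In the scheme of Tsitsiklis, Bertsekas and Athans \cite{TBA}, each of $M$ agents runs a stochastic approximation and averages its iterate with those of its neighbours. The iterates then follow an averaged ordinary differential equation (ODE). For a fixed averaging matrix, Dolhare and Borkar \cite{DB} showed that the probability of not being trapped near an attractor of this ODE is exponentially small in the reciprocal of the stepsize. Their exponent carries a factor $M^{-3}$. They suggest tightening the bound, and extending it to the case where each agent polls a single random neighbour. Since averaging reduces independent noise, one would hope for an exponent proportional to $M$ in both cases.

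For fixed doubly stochastic matrices, such a linear speedup is known for running averages \cite{BMXS} and, in high probability bounds, for decentralized stochastic gradient descent \cite{AS}. Less is known for random matrices. Morral, Bianchi and Fort \cite{MBF} quantify the extra asymptotic variance when these are not doubly stochastic. The closest work to ours concerns running averages. Bajovi\'c, Moura, Xavier and Sinopoli \cite{BMXS} place the large deviation rate between $1$ and $M$ times that of a lone agent. For symmetric random matrices, Bajovi\'c \cite{Baj} bounds the rate by cutting off a fixed set of agents, and finds it exactly in several cases. Random choice of one neighbour has also been studied in social learning \cite{IKTS}, and specially built periodic networks are known to defeat linear speedup for the Push-Pull method \cite{WHAY}.

Our aim is to find the best exponent that \emph{any} polling network can have. Up to logarithms it is the square root of the mixing time. Fast mixing, usually the goal of network design, therefore rules out good concentration.

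The reason is as follows. Traced backwards in time, the weights that make up an iterate can be herded into a packet of width about $\sqrt{\tau\log M}$ that travels through the network. Mixing supplies two closed walks of slightly different lengths. Sending the front of the packet round the longer one and the rear round the shorter one keeps the packet together. A small moving set of agents then drives all the others out of the domain of attraction. This applies even when every fixed set is expensive to cut off. For the converse we build a network in which no narrower packet survives, and use a potential function to charge for every agent that carries a large weight.

\section{Algorithm}

Let $P=[p_{ij}]$ be an irreducible stochastic matrix on a finite set $V$ of agents, with stationary distribution $\pi$. Its edges are the pairs with $p_{ij}>0$. At time $n$, agent $i$ polls $\xi^i(n)$, which equals $j$ with probability $p_{ij}$, independently over $i$ and $n$. It updates its iterate in $\mathbb R^d$ by
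\begin{equation}\label{single}
x^i(n+1)=\tfrac12x^i(n)+\tfrac12x^{\xi^i(n)}(n)+a(n)\big(h^i(x^i(n))+\M^i(n+1)\big).
\end{equation}
Stacking the agents as rows gives
\begin{equation}\label{matrix}
X(n+1)=W_nX(n)+a(n)\big(h(X(n))+\M(n+1)\big),
\end{equation}
where the $W_n$ are i.i.d.\ stochastic matrices with mean $\bar P=(\mathrm{Id}+P)/2$. The scheme of \cite{DB} is \eqref{matrix} with $W_n$ constant.

The mixing time of the network is the least $m\ge1$ with $\max_i\|\bar P^m(i,\cdot)-\pi\|_{TV}\le1/4$. For integers $M,\Delta\ge2$ and $\tau\ge1$, let $\mathcal P(M,\tau,\Delta)$ consist of the matrices $P$ with at most $M$ agents, mixing time at most $\tau$, and at most $\Delta$ nonzero entries per row. Put
$$\Psi=\min\{\tau,\sqrt{\tau\log M}\}\log\Delta,\qquad \Lambda=\log(8M).$$
The letter $C$ denotes an absolute constant that may change from line to line. The standard facts (F1)--(F5) are stated in the Appendix.

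The \emph{cost} of an edge $(i,j)$ is $\log(2/p_{ij})$, and the cost of a walk is the sum over its edges. Mixing yields cheap walks of nearly prescribed length. The first step below is in the spirit of the comparison of mixing and forget times in \cite{ALW}.

\begin{lemma}\label{hub}
Let $P\in\mathcal P(M,\tau,\Delta)$. There is a node $o$ such that, for each $x\in V$ and each integer $m\ge2\tau$, some walk $\gamma(x,m)$ from $x$ to $o$ has cost at most $m\log(\Delta+1)+\Lambda$ and length $k$ with $|2k-m|\le\sqrt{2m\Lambda}$.
\end{lemma}

\begin{proof}
Let $\varphi(x,y)=\min\{\bar P^\tau(x,y)/\pi(y),1\}$. Then $\sum_y\pi(y)\varphi(x,y)\ge3/4$ for all $x$. Since $uv\ge u+v-1$ on $[0,1]^2$,
$$\bar P^{2\tau}(x,z)\ge\pi(z)\sum_y\pi(y)\varphi(x,y)\varphi(y,z)\ge\pi(z)\Big(\sum_y\pi(y)\varphi(y,z)-\tfrac14\Big).$$
The last expression does not involve $x$, and its sum over $z$ is at least $1/2$. So for some $o$ we have $\min_x\bar P^m(x,o)\ge1/(2M)$ at $m=2\tau$, and hence at every larger $m$.

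Realize a step of $\bar P$ by tossing a fair coin and taking a step of $P$ on heads. By (F1), the number $k$ of heads in $m$ tosses violates $|2k-m|\le\sqrt{2m\Lambda}$ with probability at most $1/(4M)$. There are at most $(\Delta+1)^m$ records of tosses and edges from $x$. One of them therefore ends at $o$, has an acceptable $k$, and has probability
$$2^{-m}\prod_e p_e\ge(4M)^{-1}(\Delta+1)^{-m}.$$
As $k\le m$, its edges form the required walk.
\end{proof}

Let $\|\cdot\|$ denote the largest absolute entry of a vector or matrix. Let $\F_n$ be generated by the noise up to time $n$ and the polls before time $n$. We work under the following conditions.
\begin{itemize}
\item Each $h^i$ is $L$-Lipschitz, with $\|h^i(x)\|\le1$.
\item Given $\F_n$, the vectors $\M^i(n+1)$, $i\in V$, are independent, have mean zero and have norm at most $1$. The polls at time $n$ are independent of $(\F_n,\M(n+1))$. Consequently, conditioning in addition on all the polls does not change the conditional law of $\M(n+1)$.
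\item $a(n)=(n+1)^{-\kappa}$ with $0<\kappa\le1$.
\end{itemize}
Independence across agents is not assumed in \cite{DB}. Without it no gain from $M$ is possible, because identical agents with identical noise act as one.

Set $t(n)=\sum_{m<n}a(m)$. From $a(n+1)\ge a(n)e^{-a(n)}$ we get
\begin{equation}\label{steps}
m-n\le ue^u/a(n)\quad\text{whenever }0\le t(m)-t(n)\le u .
\end{equation}

Suppose that the averaged ODE
\begin{equation}\label{ode}
\dot y=\bar h(y):=\sum_i\pi(i)h^i(y)
\end{equation}
has a compact asymptotically stable attractor $A$. Write $A^r$ for its closed $r$-neighbourhood. Fix $\epsilon\in(0,1]$ and a point $x_0$ in the domain of attraction. By stability, we can fix $\eta\in(0,\epsilon/4]$ so that $A^{2\eta}$ lies in the domain of attraction and trajectories from $A^{2\eta}$ stay in $A^{\epsilon/2}$. Attraction is uniform on compact sets, so we can fix $T\ge1$ such that trajectories from $A^{2\eta}\cup\{x_0\}$ lie in $A^\eta$ from time $T$ on. We call $(\bar h,L,A,x_0,\epsilon,\eta,T)$ the \emph{data}. They stay fixed as the network varies.

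Start every agent at $x_0$ at time $n_0$, and define
$$q(n_0)=\Pr\big(x^i(n)\notin A^\epsilon\text{ for some $i$ and some $n$ with }t(n)\ge t(n_0)+T\big).$$
The \emph{trapping exponents} $\underline I$ and $\overline I$ are the lower and upper limits of $-a(n_0)\log q(n_0)$ as $n_0\to\infty$.

Our lower bounds on $q$ use a single \emph{test problem}. In it $d=1$, $h^i(x)=-\frac14\sin8x$ for all $i$, and the noise consists of independent fair signs, independent of the polls. We take $A=\{0\}$, $x_0=0$, $\epsilon=1/2$, $\eta=1/8$ and $T=2$. The domain of attraction is contained in $A^\epsilon$.

\section{Preliminaries}

Fix an agent $i$ and times $n_0\le n-K<n$. Define the probability row vectors
$$\mu_s=e_i^{\top}W_{n-1}W_{n-2}\cdots W_{n-s},\qquad0\le s\le K .$$
Given the polls, $\mu_s$ is the law at time $s$ of a \emph{walker} started at $i$. When it is at $x$ at time $s$, a fair coin decides whether it stays or moves to $\xi^x(n-1-s)$. Iterating \eqref{matrix},
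\begin{equation}\label{dual}
x^i(n)=\mu_KX(n-K)+\sum_{s<K}a(n-1-s)\,\mu_s\big(h(X(n-1-s))+\M(n-s)\big).
\end{equation}

Fix a column index and let $\zeta_s$ be that column of $\M(n-s)$. Consider sums
\begin{equation}\label{S}
S=\sum_{s<K}\mu_s(f_s+b_s\zeta_s).
\end{equation}
Here the $b_s\in[0,1]$ are constants, and the $f_s:V\to[-2,2]$ are $\F_{n-K}$-measurable with $\pi f_s=0$ and $\sum_{s<K-1}\|f_{s+1}-f_s\|\le D$. We say that \emph{condition $G(\psi,\beta)$} holds if all such sums satisfy
\begin{equation}\label{G}
\Pr(|S|\ge u\mid\F_{n-K})\le C_De^{-\psi u}\qquad\text{for all }u\ge\beta K .
\end{equation}
The constant $C_D$ may depend on $D,\psi,\beta$ and the network, but not on $n,K,u$. It therefore suffices to check \eqref{G} for $u$ above a threshold with the same dependence.

The next lemma follows the usual trapping argument \cite{Borkar,DB}, with an extra step because consensus is now random.

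\begin{lemma}\label{trap}
Let the $W_n$ be polling matrices, or all equal to one primitive stochastic matrix. There are $\theta,\beta_0>0$, depending only on the data, such that $G(\psi,\beta_0)$ with $\psi>0$ implies $\underline I\ge\theta\psi/40$.
\end{lemma}

\begin{proof}
Take $\theta=\eta e^{-L(T+1)}/7$ and $\beta_0=\theta e^{-(T+1)}/(T+1)<1/2$. Write $\osc X=\max_{i,j}\|x^i-x^j\|$.

\emph{Consensus.} We claim that for large $K$, a product of $K$ consecutive matrices $W_n$ multiplies $\osc$ by at most $\theta$, except with probability $e^{-\psi K/16}$. For a fixed primitive matrix this is clear.

In the polling case, call a block of $K_1$ steps bad if two rows of its product have disjoint supports. One of these supports, say $U$, has $\pi(U)\le1/2$. Since $\mu_{s+1}\ge\mu_s/2$, the corresponding row has $\mu_s(U)=1$ for all $s\le K_1$. With $f_s=1_U-\pi(U)$ and $b_s=0$, this gives $S\ge K_1/2$. So a block is bad with probability at most
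$$|V|2^{|V|}C_0e^{-\psi K_1/2}\le\tfrac14e^{-\psi K_1/4},$$
once $K_1$ is fixed large enough. Among $J$ disjoint blocks, at least half are bad with probability at most $2^J(\frac14e^{-\psi K_1/4})^{J/2}=e^{-\psi K_1J/8}$. The positive entries of a block product are at least $2^{-K_1}$, so by (F2) each good block multiplies $\osc$ by at most $1-2^{-K_1}$. Taking $J=\lfloor K/K_1\rfloor$ proves the claim.

\emph{Tracking.} Let $n_{k+1}$ be the first $n$ with $t(n)\ge t(n_k)+T$. Label one agent $1$, and let $y$ solve \eqref{ode} with $y(t(n_k))=x^1(n_k)$. For $n_k\le n\le n_{k+1}$, let $Z(n)$ have rows $x^i(n)-y(t(n))$ and let $F(n)$ have rows $(h^i-\bar h)(y(t(n)))$. An Euler step for $y$ has error at most $La(n)^2$. Hence
$$\|Z(n)\|\le\osc X(n_k)+L(T+1)a(n_k)+\|\Gamma(n)\|+L\sum_{m=n_k}^{n-1}a(m)\|Z(m)\|,$$
where $\Gamma(n)=\sum_{m=n_k}^{n-1}a(m)W_{n-1}\cdots W_{m+1}\big(F(m)+\M(m+1)\big)$.

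Each entry of $\Gamma(n)/a(n_k)$ has the form \eqref{S}, with $K=n-n_k$, $b_s=a(n-1-s)/a(n_k)$ and $D=2+2L(T+1)$. By \eqref{steps}, $\theta/a(n_k)\ge\beta_0K$. Let $\mathcal B_k$ be the event that
\begin{itemize}
\item $\|\Gamma(n)\|\le\theta$ for $n_k\le n\le n_{k+1}$, and
\item the product of the last $\lfloor\theta/a(n_k)\rfloor$ matrices before time $n_{k+1}$ multiplies $\osc$ by at most $\theta$.
\end{itemize}
By \eqref{G}, the claim and a union bound, $\Pr(\mathcal B_k^c)\le e^{-\theta\psi/(20a(n_k))}$ for all $k$ when $n_0$ is large. We may also assume $L(T+1)a(n_0)\le\theta$.

Suppose $\mathcal B_k$ occurs and $\osc X(n_k)\le5\theta$. Gronwall's inequality gives $\|Z(n)\|\le7\theta e^{L(T+1)}=\eta$ on the whole interval, and so $\osc X(n)\le1$ there. Applying \eqref{dual} to the last $\lfloor\theta/a(n_k)\rfloor$ steps gives $\osc X(n_{k+1})\le\theta+4\theta$.

On $\bigcap_k\mathcal B_k$ this argument can be repeated for every $k$. By the choice of $\eta$ and $T$, all agents are then in $A^{2\eta}$ at times $n_1,n_2,\dots$, and in $A^\epsilon$ at all times $n\ge n_1$. Thus, for large $n_0$,
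$$q(n_0)\le\sum_{n\ge n_0}e^{-\theta\psi/(20a(n))}\le e^{-\theta\psi/(40a(n_0))}.\qedhere$$
\end{proof}

We can now say how large the exponent can be.

\begin{theorem}\label{main}
There is an absolute constant $C$, and for any data there are $c>0$ and $M_0$, with the following properties.
\begin{enumerate}
\item[(a)] In the test problem, every $P\in\mathcal P(M,\tau,\Delta)$ has
$$\overline I\le C\min\{M,\ \Psi+\log M\}.$$
If $P$ is reversible, then also $\overline I\le C\log\Delta$.
\item[(b)] Suppose
\begin{equation}\label{range}
M\ge M_0,\qquad C\le\Delta\le M,\qquad C\frac{\log M}{\log\Delta}\le\tau\le M^{1/25}.
\end{equation}
There is a doubly stochastic $P\in\mathcal P(M,\tau,\Delta)$, with at least $M/2$ agents and not depending on the data, for which
$$\underline I\ge c\Psi .$$
This holds for all admissible noises and all admissible $h^i$ with average $\bar h$.
\item[(c)] If $W_n$ is a fixed primitive doubly stochastic $M\times M$ matrix, then $\underline I\ge cM$. In the test problem, $\overline I\le CM$.
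\end{enumerate}
\end{theorem}

Under \eqref{range} we have $\Psi\ge\log M$, so (a) and (b) match up to constants in all three parameters. Up to its constant, the lower restriction on $\tau$ is unavoidable, since a doubly stochastic $P$ must satisfy $(\Delta+1)^\tau\ge3|V|/4$. For example, the best exponent has order $\log M$ at large constant mixing time and order $\log^2M$ at logarithmic mixing time. A reversible network of bounded degree gains only a bounded factor over a lone agent.

Part (c) is what \cite{BMXS,AS} would lead one to expect, and serves as a benchmark. It also covers polling on a directed ring, where the polls are deterministic. A ring of $\lfloor\sqrt\tau\rfloor$ agents has mixing time at most $\tau$ by (F3). So for \emph{every} $\tau\le M^2$ and $2\le\Delta\le M$, the best exponent over $\mathcal P(M,\tau,\Delta)$ in the test problem lies between
$$c\sqrt\tau\qquad\text{and}\qquad C\sqrt\tau\,\log^{3/2}M .$$
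In particular, an exponent of order $M$ requires mixing time of order at least $M^2/\log^3M$, and mixing time $M^2$ suffices.

\section{Proof of the Main result}

\subsection{Escape on an arbitrary network}

A \emph{schedule} is a sequence $\mathcal E_0,\dots,\mathcal E_{K_0-1}$ of sets of edges. Its \emph{rate} is
$$\varrho=\frac1{K_0}\sum_{s<K_0}\sum_{e\in\mathcal E_s}\log\frac2{p_e}.$$
It defines a game for one player. When she is at $x$ at time $s$, she must name an edge $(x,y)\in\mathcal E_s$, and she loses if she fails to do so. A fair coin then moves her to $y$ on heads and leaves her at $x$ on tails. The schedule is \emph{winning} if, from every starting node, some strategy completes all $K_0$ steps with probability at least $7/8$. Strategies may use the whole history.

\begin{lemma}\label{game}
In the test problem, a winning schedule of rate $\varrho$ implies $\overline I\le C\varrho$.
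\end{lemma}

\begin{proof}
An agent makes only one poll at a time, so we first remove the dependence on history. Let $U_s$ be the set of initial nodes of edges in $\mathcal E_s$. By backward induction, the optimal probability $v_s(x)$ of finishing from $x$ at time $s$ satisfies $v_{K_0}=1$, $v_s=0$ off $U_s$, and
$$v_s(x)=\max_{y:(x,y)\in\mathcal E_s}\tfrac12\big(v_{s+1}(x)+v_{s+1}(y)\big),\qquad x\in U_s .$$
Let $\phi_s(x)$ be a maximizer. The single rule $\phi$ succeeds with probability at least $7/8$ from every starting node. Extend $U_s$ and $\phi_s$ periodically in $s$.

Let $n_1$ be the first time with $t(n_1)\ge t(n_0)+2$, and let $n$ be the first time with $t(n)\ge t(n_1)+4$. By \eqref{steps}, $K:=n-n_1\le C/a(n_0)$. Consider the event
$$\xi^x(n-1-s)=\phi_s(x)\ \text{ and }\ \M^x(n-s)=1\qquad\text{for all }s<K,\ x\in U_s .$$
Its probability is at least $e^{-\varrho(K+K_0)}$.

On this event, the walker follows $\phi$ from the start of each period for as long as it stays in the sets $U_s$. Thus $\mu_s(U_s)\ge7/8$ for every $s<K$ and every initial agent $i$. It follows that $\mu_s\M(n-s)\ge3/4$. As $|h^j|\le1/4$, \eqref{dual} gives
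$$x^i(n)\ge\min_jx^j(n_1)+2\qquad\text{for all }i .$$
Either some agent is outside $A^\epsilon$ at time $n_1$, or all agents are outside it at time $n$. Hence $q(n_0)\ge e^{-\varrho(K+K_0)}$, and we let $n_0\to\infty$.
\end{proof}

Requiring instead that all the signs during these $K$ steps be $+1$ gives $q(n_0)\ge2^{-MK}$, whatever the stochastic matrices $W_n$. This proves $\overline I\le CM$ in (a) and (c).

A closed walk of positive length gives a winning schedule whose rate is at most twice its cost. Indeed, allow all edges for long enough that the player reaches the walk with probability $7/8$. Then allow only the edges of the walk, and take $K_0$ large. This is the analogue of cutting off a fixed set in \cite{Baj}, and it settles two cases.

If $P$ is reversible, choose $i$ maximizing $\pi$ and $j$ with $p_{ij}\ge1/\Delta$. Then $p_{ji}=\pi(i)p_{ij}/\pi(j)\ge1/\Delta$. The walk $i\to j\to i$ costs at most $2\log(2\Delta)$, so $\overline I\le C\log\Delta$.

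For general $P$, put $w=\lceil\sqrt{\tau\Lambda}\rceil$. If $7w>\tau$, then $\tau\log\Delta\le C\Psi$. Take an edge $(o,x)$ with $p_{ox}\ge1/\Delta$, followed by $\gamma(x,2\tau)$ from Lemma~\ref{hub}. This closed walk costs at most $C(\Psi+\log M)$, as required. The remaining case needs a moving set.

\begin{lemma}\label{steer}
If $7w\le\tau$, there is a winning schedule of rate at most $280\,w\log(\Delta+1)$.
\end{lemma}

\begin{proof}
We describe a strategy first and then fit a schedule to it. There are $M$ rounds. Round $r=0,\dots,M-1$ runs from time $\sigma_r$ to time $\sigma_{r+1}$, with $\sigma_0=0$. Let $z_r=\sigma_r-3\tau r$ be the player's lateness. If she starts round $r$ at $x$, she follows $\gamma(x,m_r)$ to its end, where
$$m_r=\begin{cases}3\tau-7w&\text{if }z_r\ge0,\\3\tau+7w&\text{if }z_r<0.\end{cases}$$
She names each edge until the coin lets her cross it. Every round except the first starts at $o$. Since $2\tau\le m_r\le4\tau$, the length $k$ of the walk satisfies $|2k-m_r|\le3w$. Since $\Lambda\le\tau$, its cost is at most $5\tau\log(\Delta+1)$.

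Let $B(s)$ count the heads in the first $s$ tosses from time $\sigma_r$ on. Call the round regular if $|2B(s)-s|\le4w$ for all $s\le5\tau$. As $\sigma_r$ is a stopping time, (F1) bounds the probability of an irregular round by
$$2e^{-16w^2/(10\tau)}\le2(8M)^{-8/5}\le1/(8M).$$
So all rounds are regular with probability at least $7/8$. Assume that they are.

We have $2k+4w\le5\tau$, so $B(2k+4w)\ge k$. The duration of the round is therefore within $4w$ of $2k$, and hence within $7w$ of $m_r$. Thus $z_{r+1}-z_r$ lies in $[-14w,0]$ if $z_r\ge0$, and in $[0,14w]$ otherwise. By induction $|z_r|\le14w$ for all $r\le M$. In particular the rounds last at least $3\tau M-14w\ge2\tau M=:K_0$ steps.

Number the edges of each walk from $0$. In round $r$, edge $j$ is named only at times $\sigma_r+s$ with $B(s)=j$. These times are within $18w$ of $3\tau r+2j$. So, for each round $r$ and each walk that can be used in it, put edge $j$ of that walk in $\mathcal E_s$ whenever $0\le s<K_0$ and $|s-3\tau r-2j|\le18w$. This schedule is winning.

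At most $M$ walks can be used in round $0$, and at most two in each later round. Each position in such a walk is entered in at most $37w$ sets. The rate is at most
$$\frac{3M\cdot37w\cdot5\tau\log(\Delta+1)}{2\tau M}\le280\,w\log(\Delta+1).\qedhere$$
\end{proof}

In this case $w\le\min\{\tau,2\sqrt{\tau\Lambda}\}$, so the rate is at most $C\Psi$. Part (a) follows.

\subsection{A network that attains the bound}

Assume \eqref{range}, with $C$ and $M_0$ large. Let $\ell$ be the largest power of two not exceeding $\tau/200$. Put $k_0=\lfloor\log_9(\Delta/2)\rfloor$ and $\lambda=k_0/10$. Then
\begin{equation}\label{par}
\ell\ge\max\Big\{4,\frac\tau{400}\Big\},\qquad4\le\frac{\log\Delta}{25}\le\lambda\le\frac{\log M}{20},\qquad\lambda\ell\ge\log M .
\end{equation}

We first define a chain $P_0$ that runs laps of random length. Its states are the pairs $(r,j)$ with \emph{label} $2\ell<r\le6\ell$ and \emph{position} $0\le j<r$. Encode the $4\ell$ labels by strings of $b=\log_2(4\ell)\le\ell$ bits, numbered from $0$.
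\begin{itemize}
\item If $j<b$, the chain replaces bit $j$ of the label by a fresh fair bit and moves to position $j+1$.
\item If $j\ge b$, it moves to $(r,(j+1)\bmod r)$.
\end{itemize}
The matrix $P_0$ is irreducible and doubly stochastic, with at most two nonzero entries per row. Its number of states is $B_0\le24\ell^2\le M^{2/25}/1000$.

Let $R$ be the largest square not exceeding $M/B_0$. Then $R\ge M/(2B_0)\ge M^{0.9}$. Let $Q$ be the $k_0$th power of the $R\times R$ matrix in (F5), and let $\Pi$ have all entries $1/R$. Thus $\|Q-\Pi\|_2\le e^{-\lambda}$. Our network is
$$P=P_0\otimes Q .$$
It is doubly stochastic, has between $M/2$ and $M$ agents, and has degree at most $2\cdot9^{k_0}\le\Delta$.

\begin{lemma}\label{net}
The matrix $P$ has the following properties.
\begin{enumerate}
\item[(i)] It belongs to $\mathcal P(M,\tau,\Delta)$.
\item[(ii)] Two walks from the same node, with different lengths that are both at most $\ell$, end at different nodes.
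\item[(iii)] For all vectors $f,f'$, we have $f^\top Pf'\le e^{-\lambda}\|f\|_2\|f'\|_2+\|f\|_1\|f'\|_1/R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Say that $P_0$ renews when it reaches position $b$ after a passage through positions $0,\dots,b-1$. The first renewal occurs by time $7\ell$. At each renewal the label is uniform and independent of the renewal times so far. So the gaps between renewals are i.i.d.\ and uniform on the integers in $(2\ell,6\ell]$.

Let $v(m)$ be the probability of a renewal $m$ steps after a given one. Clearly $v\ge1/(4\ell)$ on $(2\ell,6\ell]$. Restricting the first gap to $(2\ell,4\ell]$ gives $v\ge1/(8\ell)$ on $(6\ell,8\ell]$. For $m>8\ell$, $v(m)$ is an average of earlier values with arguments above $2\ell$. Thus $v(m)\ge1/(8\ell)$ for all $m>2\ell$.

A lap between renewals starts and ends with the same law, so its mean occupation measure is invariant. It is therefore uniform, with total mass at least $4\ell$. Decomposing according to the last renewal up to time $15\ell$ gives
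$$P_0^{15\ell}(x,y)\ge\frac1{8\ell}\cdot\frac{4\ell}{B_0}=\frac1{2B_0}.$$
So for $m\ge60\ell$ the rows of $P_0^m$ are within $1/16$ of uniform in total variation. The rows of $Q^m$ are within $\sqrt R\,e^{-\lambda m}\le1/16$ of uniform, by \eqref{par}. In $200\ell$ steps, $\bar P$ makes fewer than $60\ell$ moves with probability at most $1/8$. Hence the mixing time is at most $200\ell\le\tau$. High powers of $P_0$ and $Q$ are positive, so $P$ is irreducible.

(ii) After $k\le\ell$ steps from $(r,j)$, the position is $j+k$ if $j<b$, and $(j+k)\bmod r$ if $j\ge b$. In either case it determines $k$.

(iii) Write $P=P_0\otimes(Q-\Pi)+P_0\otimes\Pi$. The first term has spectral norm at most $e^{-\lambda}$, because $P_0$ is doubly stochastic. The second has entries in $[0,1/R]$.
\end{proof}

We now verify condition $G$. All probabilities are conditional on $\F_{n-K}$. The polls defining $\mu_1,\dots,\mu_K$ are independent of this $\sigma$-field, and we reveal them in order of increasing $s$.

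Put $N=M^{0.3}$. Call a pair $(s,x)$ \emph{heavy} if $\mu_s(x)\ge2/N$, and let $H$ be the number of heavy pairs with $s<K$. The next lemma charges a multiple of $\log\Delta$ for each of them.

\begin{lemma}\label{heavy}
$\E\,e^{\lambda H/6}\le\exp\big(2\lambda N+KM^{-1/4}\big)$.
\end{lemma}

\begin{proof}
Let $g(z)=1-e^{-Nz}$ and $\Phi(\mu)=\sum_xg(\mu(x))$. Then $0\le\Phi\le N$ on probability vectors, and
\begin{equation}\label{g}
g(y+z)=g(y)+g(z)-g(y)g(z).
\end{equation}
Define $g_s(x)=g(\mu_s(x)/2)$. Note that $\|g_s\|_2^2\le\|g_s\|_1\le N/2$.

Build $\mu_{s+1}$ from $\mu_s/2$ by going through the agents $j$ in a fixed order and adding mass $\mu_s(j)/2$ at the node that $j$ polls. Let $z$ be the mass at that node just before this addition, and set $Y_{s,j}=g_s(j)g(z)\in[0,1]$. By \eqref{g}, the addition raises $\Phi$ by $g_s(j)-Y_{s,j}$. Also by \eqref{g}, $\Phi(\mu_s)=2\|g_s\|_1-\|g_s\|_2^2$. Therefore
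$$\Phi(\mu_{s+1})-\Phi(\mu_s)=\|g_s\|_2^2-\sum_jY_{s,j}.$$
Writing $\Sigma=\sum_{s<K}\|g_s\|_2^2$, we obtain
\begin{equation}\label{loss}
\sum_{s<K}\sum_jY_{s,j}\ge\Sigma-N .
\end{equation}

Let $\bar Y_{s,j}$ be the conditional mean of $Y_{s,j}$ given the polls revealed before it. During the construction, the mass at any node $x$ is at most $\mu_{s+1}(x)$, and $g(\mu_{s+1}(x))\le2g_{s+1}(x)$. So, pathwise, Lemma~\ref{net}(iii) gives
$$\sum_j\bar Y_{s,j}\le2g_s^\top Pg_{s+1}\le e^{-\lambda}\big(\|g_s\|_2^2+\|g_{s+1}\|_2^2\big)+\frac{N^2}R .$$
Since $e^\lambda N^2/R\le M^{0.05+0.6-0.9}=M^{-1/4}$, summing over $s$ yields
\begin{equation}\label{comp}
e^\lambda\sum_{s<K}\sum_j\bar Y_{s,j}\le2\Sigma+N+KM^{-1/4}.
\end{equation}

For $y\in[0,1]$ we have $e^{\lambda y}\le1+e^\lambda y$. Conditioning on one poll at a time shows that
$$\E\exp\Big(\lambda\sum_{s,j}Y_{s,j}-e^\lambda\sum_{s,j}\bar Y_{s,j}\Big)\le1 .$$
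With \eqref{loss} and \eqref{comp}, this gives $\E e^{(\lambda-2)\Sigma}\le\exp((\lambda+1)N+KM^{-1/4})$. Finally $\lambda\ge4$, and each heavy pair contributes at least $(1-e^{-1})^2>1/3$ to $\Sigma$.
\end{proof}

Next we show that one large weight forces many heavy pairs. This is where the factor $\sqrt{\tau\log M}$ enters. Below, $c_1,c_2,c_3$ are positive absolute constants.

\begin{lemma}\label{width}
If $\mu_\sigma(x)>M^{-0.15}$ and $\sigma+\ell\le K$, then, whatever the polls, $[\sigma,\sigma+\ell)\times V$ contains at least $c_1\ell\min\{\ell,\sqrt{\ell\log M}\}$ heavy pairs.
\end{lemma}

\begin{proof}
We may assume that it contains fewer than $\ell^2$ heavy pairs. Fix the polls and start the walker at the heavy pair $(\sigma,x)$. It visits a later pair $(s,y)$ with probability at most $\mu_s(y)/\mu_\sigma(x)$. If that pair is not heavy, this is less than $2M^{-0.15}$.

The first non-heavy pair that the walker visits follows a heavy one, and each pair has at most two successors. So the probability of visiting a non-heavy pair before time $\sigma+\ell$ is at most
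\begin{equation}\label{leak}
4\ell^2M^{-0.15}<\ell^{-1}M^{-0.03},
\end{equation}
where we used $\ell\le M^{0.04}/200$.

Let $1\le s<\ell$ and $0\le k\le s$, with $(2k-s)^2\le0.03\,s\log M$. By (F4), the walker moves exactly $k$ times in its first $s$ steps with probability at least $\ell^{-1}M^{-0.03}$. By \eqref{leak}, it can do so while visiting only heavy pairs. Hence some walk of length $k$ from $x$ ends at a node that is heavy at time $\sigma+s$. By Lemma~\ref{net}(ii), different $k$ give different nodes. For large $M$, the number of such $k$ is at least an absolute constant times $\min\{s,\sqrt{s\log M}\}$. Summing over $s$ proves the lemma.
\end{proof}

\begin{lemma}\label{verify}
The network satisfies $G(c_2\Psi,M^{-0.02})$.
\end{lemma}

\begin{proof}
Let $\sigma_1=0$, and let $\sigma_{r+1}$ be the first $s\ge\sigma_r+\ell$ with $\|\mu_s\|>M^{-0.15}$. Call the intervals $[\sigma_r,\sigma_r+\ell)$ episodes, and let $J$ be the number that start before $K$. Lemma~\ref{width} applies to all but the last. With \eqref{par}, it gives $\lambda H/6\ge c_3\tau\Psi(J-1)$. By Lemma~\ref{heavy},
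\begin{equation}\label{J}
\Pr\Big(J\ge\frac u{68\tau}\Big)\le\exp\Big(2\lambda N+c_3\tau\Psi+KM^{-1/4}-\frac{c_3\Psi u}{68}\Big).
\end{equation}

Let $\chi_s=1$ if $s$ lies in no episode, and $\chi_s=0$ otherwise. Then $\chi_s$ is a function of $\mu_0,\dots,\mu_s$, and $\chi_s\|\mu_s\|_2^2\le M^{-0.15}$.

Outside the episodes we use the Poisson equation, as is customary for Markov noise \cite{BMP}. Put $v_s=\sum_{m\ge0}\bar P^mf_s$. By (F3), $\|v_s\|\le8\tau$ and $\sum_s\|v_{s+1}-v_s\|\le4\tau D$. Since $f_s=v_s-\bar Pv_s$,
$$\mu_sf_s=(\mu_s-\mu_{s+1})v_s+\delta_s,\qquad\delta_s=\tfrac12\sum_j\mu_s(j)\big(v_s(\xi^j(n-1-s))-(Pv_s)(j)\big).$$
The times $s<K$ with $\chi_s=1$ form at most $J$ intervals. Summing by parts on each gives $|\sum_s\chi_s(\mu_s-\mu_{s+1})v_s|\le16\tau J+4\tau D$. The times inside episodes contribute at most $3\ell J\le\tau J$ to $|S|$. Hence
\begin{equation}\label{split}
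|S|\le17\tau J+4\tau D+\Big|\sum_{s<K}\chi_s\delta_s\Big|+\Big|\sum_{s<K}\chi_sb_s\mu_s\zeta_s\Big| .
\end{equation}

The first sum is a martingale as the polls are revealed, and (F1) applies with $v=16\tau^2KM^{-0.15}$. For the second, condition on all the polls and reveal the noise in its original time order. Then (F1) applies with $v=KM^{-0.15}$. If $u\ge M^{-0.02}K$, the probability that either sum reaches $u/4$ in absolute value is at most
\begin{equation}\label{az}
4\exp\Big(-\frac{u^2M^{0.15}}{512\,\tau^2K}\Big)\le4\exp\Big(-\frac{uM^{0.05}}{512}\Big).
\end{equation}

If also $u\ge16\tau D$, then by \eqref{split} the probability of $|S|\ge u$ is at most the sum of the bounds \eqref{J} and \eqref{az}. Now $KM^{-1/4}\le uM^{-0.23}$, and $1\le\Psi\le M^{0.05}$ for large $M$. The factor $\exp(2\lambda N+c_3\tau\Psi)$ depends only on the network. This proves \eqref{G}.
\end{proof}

Choose $M_0$ so that $M_0^{-0.02}\le\beta_0$ as well. Lemmas~\ref{trap} and~\ref{verify} then give part (b).

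\subsection{A fixed matrix}

For a fixed primitive doubly stochastic matrix, $\mu_s$ is deterministic and $\pi$ is uniform. Moreover $\sum_s\|\mu_s-\pi\|_1\le C'$, where $C'$ depends on the matrix. Thus
$$\Big|\sum_{s<K}\mu_sf_s\Big|\le2C',\qquad\sum_{s<K}\|\mu_s\|_2^2\le\frac KM+C' .$$
For $u\ge\max\{\beta_0K,\,4C',\,\beta_0MC'\}$, (F1) gives
$$\Pr(|S|\ge u\mid\F_{n-K})\le2\exp\Big(-\frac{u^2}{8(K/M+C')}\Big)\le2e^{-\beta_0Mu/16}.$$
So $G(\beta_0M/16,\beta_0)$ holds, and Lemma~\ref{trap} gives $\underline I\ge cM$. This establishes (c), and Theorem~\ref{main} is proved.

\section{Future directions}

We have not tried to optimize the power $1/25$ in \eqref{range}. For larger mixing times, our bounds differ by a factor of up to $\log^{3/2}M$. In particular, we do not know whether a linear speedup forces mixing time of order $M^2$ with no logarithmic loss.

The exponents describe the limit $n_0\to\infty$ for a fixed network. How large $n_0$ must be before they govern the escape probability is a separate question.

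Finally, we treated bounded noise and simultaneous polls with equal weights. With unbounded noise, a short capture of the network can be combined with large noise values, so the optimal order may change. Asynchronous polling also remains to be analysed.

\section*{Appendix}

\noindent\textbf{(F1)} (Hoeffding--Azuma; see \cite{Hoe}.) Let $Y_m$ be martingale differences. Suppose that, given the past, $Y_m$ lies in an interval of predictable length $2r_m$, and that $\sum_mr_m^2\le v$ for a constant $v$. Then
$$\Pr\Big(\max_k\Big|\sum_{m\le k}Y_m\Big|\ge u\Big)\le2e^{-u^2/(2v)}.$$

\noindent\textbf{(F2)} (See \cite{Sen}.) For a stochastic matrix $W$,
$$\osc(WX)\le\Big(1-\min_{i,j}\sum_k\min\{W_{ik},W_{jk}\}\Big)\osc X .$$

\noindent\textbf{(F3)} (See \cite{LP}, Chapter 4.) The quantity $\max_i\|\bar P^m(i,\cdot)-\pi\|_{TV}$ is nonincreasing in $m$. If the mixing time is at most $\tau$, it is at most $2^{-j}$ at $m=j\tau$. Hence $\|\sum_{m\ge0}\bar P^mf\|\le4\tau\|f\|$ whenever $\pi f=0$.

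For a directed ring of $k$ nodes, $\bar P$ has eigenvalues $(1+\omega)/2$ with $\omega^k=1$. The Fourier bound gives $4\|\bar P^m(i,\cdot)-\pi\|_{TV}^2\le2\sum_{j\ge1}e^{-9j^2m/k^2}$, so the mixing time is at most $k^2$.

\medskip
\noindent\textbf{(F4)} For $s\ge1$ and $0\le k\le s$,
$$2^{-s}\binom sk\ge\frac{e^{-(2k-s)^2/s}}{s+1}.$$
This is the lower bound on the probability of a type class (\cite{CT}, Section 11.1), with relative entropy bounded by the $\chi^2$ divergence.

\medskip
\noindent\textbf{(F5)} (Margulis, Gabber and Galil; \cite{HLW}, Theorem 8.2.) For every square $R$ there is an undirected $8$-regular multigraph on $R$ vertices whose adjacency matrix $A_R$ has second largest eigenvalue at most $5\sqrt2$. So $(\mathrm{Id}+A_R)/9$ is symmetric and stochastic, has at most nine nonzero entries per row, and has all nontrivial eigenvalues at most $e^{-1/10}$ in absolute value.

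\end{document}
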